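# MOMENT-MATCHED STEERING COST APPROXIMATES THE INFORMATION GAIN OF LINEAR GAUSSIAN EXPERIMENTS UNDER EVERY LOG-CONCAVE PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment can be scored by the energy needed to steer a diffusion prior toward its posterior. With exact guidance this energy equals the expected information gain (EIG), but practical guidance is approximate. We prove a multiplicative guarantee that makes no assumption on the guidance error. The setting is a linear measurement $y=A\theta+\mathbf n$ with standard Gaussian noise, an exact denoiser at all noise levels, and moment-matched guidance. The resulting steering cost $\mathcal J$ is an expectation over the prior alone, so it requires no posterior samples. We show that for **every log-concave prior**, in every dimension,
$$\mathcal J\le \mathrm{EIG}\le C\log\log(16+\Lambda)\,\mathcal J,\qquad \Lambda=\|A\|^2\operatorname{tr}\operatorname{Cov}(\theta),$$
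where $C$ is universal. The factor $\log\log(16+\Lambda)$ can also be replaced by $\log(2+m)$ for $m$ measurements, uniformly in the noise level. Both the choice of guidance and the assumption on the prior matter. The cost of diffusion posterior sampling (DPS) guidance can select a design that loses a factor of order $d/\log d$ under a standard Gaussian prior on $\mathbb R^d$. For mixtures of two Gaussians in the plane, $\mathrm{EIG}/\mathcal J$ is unbounded.

## 1 INTRODUCTION

Bayesian optimal experimental design (BOED) ranks candidate measurements by their expected information gain, the mutual information between the unknown parameter and the data. This quantity involves a posterior for every candidate and every possible outcome. In high dimension it is therefore replaced by a surrogate, and the design is only as reliable as that surrogate.

Diffusion priors provide a natural one. Conditioning a diffusion model adds a guidance term to its reverse dynamics, and the expected energy of the exact guidance is the EIG (Franzese et al., 2024). The latent-time steering method of Anonymous (2027) scores designs by the energy of DPS guidance (Chung et al., 2023). Its error bound is stated in terms of the discrepancy between DPS guidance and exact guidance, which is left uncontrolled. A basic question remains: is there a guidance rule, computable from the denoiser, whose energy provably measures information for a broad class of non-Gaussian priors?

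We answer this question for linear Gaussian experiments and log-concave priors. This class includes Laplace and proper total-variation priors, Gaussians under convex constraints, and uniform laws on convex bodies. The rule is moment-matched guidance (Finzi et al., 2023; Boys et al., 2024; Rozet et al., 2024). At a single noise level it can miss nearly all of the exact steering energy. We show that its energy integrated over latent time is nevertheless within a doubly logarithmic factor of the EIG.

Moment-matched guidance is known to be exact for Gaussian priors. We know of no earlier guarantee for its energy that holds for all log-concave priors independently of dimension. Our proof builds on the resolution of Bourgain's slicing problem (Guan, 2024; Klartag & Lehec, 2025). Appendix A describes these connections.

Our contributions are as follows.

- **A two-sided guarantee.** For log-concave priors, linear Gaussian experiments and an exact denoiser, the moment-matched steering cost determines the EIG up to a factor $O(\log\log(16+\Lambda))$ (Theorem 2). Maximizing it over designs loses at most this factor (Corollary 3).
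- **Two estimates for log-concave measures.** Under Gaussian observation of a log-concave vector, the covariance of a marginal cannot collapse in a constant fraction of its directions unless its mean moves (Lemma 7). The conditional covariances of a jointly log-concave pair concentrate around one deterministic matrix, whatever the dimension of the conditioning variable (Lemma 8).
- **Limits of steering costs.** The guarantee fails for DPS guidance under Gaussian priors, and for moment-matched guidance under two-component Gaussian mixtures (Propositions 4 and 5).

## 2 PROBLEM FORMULATION

### 2.1 BOED

The parameter $\theta\in\mathbb R^d$ has a prior with finite covariance $\Sigma$. A design specifies a matrix $A\in\mathbb R^{m\times d}$. After whitening the noise, the observation is
$$y=A\theta+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,I_m),\tag{1}$$
and $\mathrm{EIG}=I(\theta;y)$. Let $\beta_1,\dots,\beta_m$ be the eigenvalues of $A\Sigma A^\top$, and define
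$$G=\frac12\sum_i\log(1+\beta_i),\qquad d_{\rm eff}=\sum_i\min(1,\beta_i),\qquad \Lambda=\|A\|^2\operatorname{tr}\Sigma .$$
Here $G$ is the EIG under a Gaussian prior with covariance $\Sigma$, and $\|\cdot\|$ is the operator norm. The effective dimension satisfies $d_{\rm eff}\le\min(m,\Lambda)$.

A prior is *log-concave* if it has a density $e^{-V}$ on its affine hull, with $V$ convex and possibly infinite.

### 2.2 Steering Costs

**Diffusion prior.** The noised parameter is $\theta_\sigma=\theta+\sigma\epsilon$, where $\epsilon\sim\mathcal N(0,I_d)$ and $0<\sigma<\infty$. We index noise levels by $s=\sigma^{-2}$ and couple them through
$$Z_s=s\theta+W_s,\qquad \theta_\sigma=Z_s/s,$$
with $W$ an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $Z$, and put
$$\hat\theta_s=\mathbb E[\theta\mid\mathcal F_s],\qquad C_s=\operatorname{Cov}(\theta\mid\mathcal F_s),\qquad S_s=I+AC_sA^\top .$$
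These are functions of $Z_s$ alone. The exact denoiser returns $\hat\theta_s$, and its Jacobian with respect to $\theta_\sigma$ is $sC_s$.

**Guidance.** By Tweedie's formula, the exact guidance is
$$g^\star=\nabla_{\theta_\sigma}\log p(y\mid\theta_\sigma)=s\big(\mathbb E[\theta\mid\mathcal F_s,y]-\hat\theta_s\big).$$
The DPS and moment-matched approximations are
$$g_{\rm DPS}=sC_sA^\top(y-A\hat\theta_s),\qquad g_{\rm MM}=sC_sA^\top S_s^{-1}(y-A\hat\theta_s).\tag{2}$$

**Cost.** The steering cost of a guidance rule $g$ is
$$\mathcal J[g]=\frac12\int_0^\infty\mathbb E|g|^2\,\mathrm d(\sigma^2)=\frac12\int_0^\infty \mathbb E|g|^2\,\frac{\mathrm ds}{s^2}.\tag{3}$$
The expectation is under the joint law of $(\theta_\sigma,y)$. Equivalently, $y$ follows the predictive law and $\theta_\sigma$ follows the noised exact posterior. We write $\mathcal J=\mathcal J[g_{\rm MM}]$.

## 3 METHOD

### 3.1 Moment Matching for Information Gain

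For moment-matched guidance, the average over $y$ has a closed form. The following is an elementary consequence of the I-MMSE relation (Guo et al., 2005), derived in Appendix B.

**Proposition 1.** *For the experiment (1) and any prior with finite covariance,*
$$\mathcal J=\frac12\int_0^\infty\mathbb E\operatorname{tr}\big(S_s^{-1}AC_s^2A^\top\big)\,\mathrm ds,\tag{4}$$
*and*
$$\mathcal J=\mathrm{EIG}-\mathcal J[g^\star-g_{\rm MM}]\le\mathrm{EIG}\le G.\tag{5}$$

### 3.2 Monte Carlo Estimation for Candidate Designs

Draw $s$ from a positive density $\pi$ on $(0,\infty)$, draw $\theta$ from the prior, and add noise at level $s$. Then $m$ Jacobian–vector products of the denoiser give $C_sA^\top$. The trace in (4), divided by $2\pi(s)$, is an unbiased estimate of $\mathcal J$. This uses neither simulated observations nor guided trajectories, and the same prior samples serve all candidates.

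### 3.3 Error Analysis

Our main result bounds the ratio between the two ends of (5).

**Theorem 2.** *There is a universal constant $C$ such that, for all $d$ and $m$, every log-concave prior on $\mathbb R^d$ and every experiment (1),*
$$\mathcal J\ \le\ \mathrm{EIG}\ \le\ G\ \le\ C\rho\,\mathcal J,\qquad \rho=\log\Big(2+\min\big\{d_{\rm eff},\ \log(1+\Lambda)\big\}\Big).\tag{6}$$

The prior need not be smooth, symmetric, strongly log-concave or well conditioned. A linear change of variables extends the theorem to forward noise with any positive definite covariance, with $\Lambda$ computed in the coordinates that whiten this noise.

The comparison cannot be made one noise level at a time. Let $\theta$ be uniform on the triangle $\{|\theta_1|\le\theta_2/T\le1\}$ and let $y=\theta_1+\mathbf n$. Then $\theta_2$ is uncorrelated with $y$ but correlated with $y^2$. At $s=0$ the integrand in (4) does not depend on $T$, whereas its exact counterpart grows like $T^2$.

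The proof, given in Appendix C, follows $\log\det S_s$ as it falls from $2G$ to $0$. By Itô's formula, the expected fall is $2\mathcal J$ plus a term caused by random fluctuations of $S_s$. We control that term in three steps.

1. If the covariance of $n$ measurements shrinks by a large constant factor in a constant fraction of its directions, the steering cost is at least a constant times $n$.
2. At each time, this covariance is within expected logarithmic distance $O(n)$ of a deterministic matrix. Until the event in step 1 occurs, all but $O(n)$ of the fall is therefore carried by $n/2$ *fixed* linear combinations of the measurements.
3. We recurse on those combinations. Each level contributes $O(\mathcal J)$, and after $O(\rho)$ levels the remaining fall is also $O(\mathcal J)$.

### 3.4 Sequential BOED

Linear Gaussian likelihoods preserve log-concavity, including when designs are chosen adaptively. Theorem 2 therefore applies in every round.

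**Corollary 3.** *Suppose the prior is log-concave and all past and candidate experiments have the form (1). From a finite pool, let $\hat\xi$ maximize $\mathcal J$, computed with the exact denoiser of the current belief, and let $\xi^\star$ maximize the one-step EIG. Then*
$$\mathrm{EIG}(\hat\xi)\ge\frac{\mathrm{EIG}(\xi^\star)}{C\rho(\xi^\star)} .$$

*Proof.* By (6), $\mathrm{EIG}(\hat\xi)\ge\mathcal J(\hat\xi)\ge\mathcal J(\xi^\star)\ge\mathrm{EIG}(\xi^\star)/(C\rho(\xi^\star))$. □

For batch design and for the first round, the required denoiser is the unconditional one. Later rounds require the denoiser of the current posterior.

## 4 ANALYTIC EXAMPLES

### 4.1 DPS Guidance

The factor $S_s^{-1}$ in (2) cannot be omitted, even though (3) grants DPS exact posterior samples.

**Proposition 4.** *For $\theta\sim\mathcal N(0,I_d)$,*
$$\mathcal J[g_{\rm DPS}]=\sum_i\Big(\frac{\beta_i}2+\frac{\beta_i^2}4\Big).$$
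*This cost strictly prefers a design with EIG $\frac12\log(1+2\sqrt d)$ to one with EIG $\frac d2\log2$.*

### 4.2 Priors That Are Not Log-Concave

**Proposition 5.** *For every $\varepsilon>0$ there is a mixture of two Gaussian laws on $\mathbb R^2$, one of them supported on a line, such that the experiment $y=\theta_1+\mathbf n$ has $\mathcal J\le\varepsilon$ and $\mathrm{EIG}\ge1/\varepsilon$.*

In this example a rare component inflates $S_s$ during the period in which the common component is resolved. Since $m=1$, the factor $\rho$ is bounded, so (6) fails. Both propositions are proved in Appendix D.

## 5 DISCUSSION

**When the score is reliable.** For a linear Gaussian experiment, the interval $[\mathcal J,G]$ contains the EIG under every prior with finite covariance. Both endpoints can be estimated without posterior inference. The covariance score $G$ alone gives no such assurance, because it can be arbitrarily large for a two-point prior whose EIG is at most $\log2$. Theorem 2 shows that the endpoints are within a factor $C\rho$ for all log-concave priors.

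**Limitations and future directions.** We do not know whether $\rho$ can be replaced by a constant. The constant $C$ depends on the slicing constant and is not numerically useful as derived. We assume an exact denoiser and the full range of noise levels. The theorem does not cover nonlinear forward models, including the source-localization and Darcy benchmarks of Anonymous (2027).

## A RELATED WORK

**Diffusion guidance and experimental design.** Iollo et al. (2025) use diffusion posterior samples to optimize designs. Scoring designs by guidance energy is the proposal of Anonymous (2027), which rests on the identity of Franzese et al. (2024). The rule $g_{\rm MM}$ is due to Finzi et al. (2023), Boys et al. (2024) and Rozet et al. (2024). Meng (2026) studies information along the diffusion path and compares approximate samplers through a Gaussian surrogate. Patel et al. (2026) show in a Gaussian test problem that the guidance weight changes the apparent information content. For unrestricted priors, posterior sampling from scores is intractable under cryptographic assumptions (Gupta et al., 2024).

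**Stochastic localization and convex geometry.** The conditional laws of $\theta$ given $Z_s$ form Eldan's stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Guan (2024) controls its covariance in dimension-normalized trace when the prior is isotropic, and Klartag & Lehec (2025) deduce the slicing theorem. Slicing directly gives $G-\mathrm{EIG}=O(m)$ for log-concave priors. What we add is the lower bound on $\mathcal J$, which concerns an arbitrary marginal of an arbitrarily anisotropic prior over many scales.

Three devices in the proof have classical antecedents. The stopping procedure in Lemma 7 adapts the construction of Cuculescu (1971). The overlap function in Lemma 8 is a conditional version of the one used by Rogers & Shephard (1957). Bounding third moments by a Poincaré inequality, as in Lemma 10, is standard in stochastic localization.

## B DERIVATION

*Proof of Proposition 1.* Put $\delta_s=g^\star/s$. Given $\theta$, the variables $y$ and $Z_s$ are independent. Applying the I-MMSE relation with and without conditioning on $y$ gives
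$$I(y;Z_b)=I(\theta;Z_b)-I(\theta;Z_b\mid y)=\frac12\int_0^b\mathbb E|\delta_s|^2\,\mathrm ds.$$
Moreover, $\mathrm{EIG}-I(y;Z_b)=I(\theta;y\mid Z_b)\le\|A\|^2d/(2b)\to0$. Hence $\mathcal J[g^\star]=\mathrm{EIG}$ and, for every $a\ge0$,
$$\frac12\int_a^\infty\mathbb E|\delta_s|^2\,\mathrm ds=I(\theta;y\mid Z_a).\tag{7}$$

Given $\mathcal F_s$, the vector $y-A\hat\theta_s$ has mean zero, covariance $S_s$, and cross-covariance $C_sA^\top$ with $\theta$. Thus $g_{\rm MM}/s$ is the orthogonal projection of $\theta-\hat\theta_s$, and hence of $\delta_s$, onto linear functions of $y-A\hat\theta_s$. Its conditional second moment is $\operatorname{tr}(S_s^{-1}AC_s^2A^\top)$, which proves (4). Pythagoras' theorem gives the equality in (5). Finally, $\mathrm{EIG}\le G$ because Gaussian laws maximize entropy for a given covariance. □

## C PROOFS FOR ERROR ANALYSIS

### C.1 Tools and Notation

Throughout, $C,C_1,C_2,\dots$ are universal constants and $h$ denotes differential entropy. We use the Brunn–Minkowski inequality, and Prékopa's theorem that marginals of log-concave functions are log-concave. We also use the following results, in which $f$ is a log-concave density on $\mathbb R^n$.

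- **(T1)** $\|f\|_\infty\le C^n(\det\operatorname{Cov}f)^{-1/2}$ (Klartag & Lehec, 2025).
- **(T2)** $-\log\|f\|_\infty\le h(f)\le n-\log\|f\|_\infty$ (Bobkov & Madiman, 2011).
- **(T3)** For $K\succ0$, a density proportional to $f(u)e^{\lambda\cdot u-u^\top Ku/2}$ has covariance at most $K^{-1}$ (Brascamp & Lieb, 1976).
- **(T4)** If $X\sim f$ has identity covariance, then $\operatorname{Var}\varphi(X)\le C\log(2n)\,\mathbb E|\nabla\varphi(X)|^2$ for smooth $\varphi$ (Klartag, 2023).
- **(T5)** If $T$ is log-concave and integrable on $(0,\infty)$, then $\alpha\mapsto\Gamma(\alpha)^{-1}\int_0^\infty\tau^{\alpha-1}T(\tau)\,\mathrm d\tau$ is log-concave on $(0,\infty)$ (Borell, 1973).

Restricting to the affine hull of the prior leaves $\mathcal J$, $G$ and $d_{\rm eff}$ unchanged and does not increase $\Lambda$. We therefore assume that the prior has a density.

Given $\mathcal F_s$, the law of $\theta$ is the prior tilted by $\exp(Z_s\cdot\theta-s|\theta|^2/2)$, and this also holds at bounded stopping times. This law is log-concave. By (T3) and the law of total covariance,
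$$C_s\preceq I/s,\qquad \mathbb EC_s\preceq\Sigma.\tag{8}$$

An *observable of dimension $n$* is a vector $u=A'\theta+\zeta\in\mathbb R^n$, where $A'$ is deterministic and $\zeta$ is a nondegenerate Gaussian vector independent of $(\theta,W)$. Its conditional density $f_s$ given $\mathcal F_s$ is positive and log-concave. Write $x_s$ and $U_s$ for the mean and covariance of $f_s$, and put $R_s=A'C_s$. The standard filtering equations, with innovation Brownian motion $\widetilde W$, are
$$\mathrm dx_s=R_s\,\mathrm d\widetilde W_s,\qquad \mathrm dU_s=\sum_kT_{s,k}\,\mathrm d\widetilde W_{s,k}-R_sR_s^\top\mathrm ds,\tag{9}$$
where $T_{s,k}=\mathbb E[(\theta-\hat\theta_s)_k(u-x_s)(u-x_s)^\top\mid\mathcal F_s]$.

The process $U_s$ is a continuous matrix supermartingale. It is bounded below by $\operatorname{Cov}\zeta$, and $\mathbb E\sup_s\operatorname{tr}U_s<\infty$ by Doob's inequality. These bounds justify dominated convergence for all log-determinants below.

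For $0\le a\le b<\infty$, define
$$\mathcal J_u[a,b]=\frac12\int_a^b\mathbb E\operatorname{tr}(U_s^{-1}R_sR_s^\top)\,\mathrm ds,\qquad \mathcal D_u[a,b]=\mathbb E[\log\det U_a-\log\det U_b].$$
Both are finite and additive over adjacent intervals, and $\mathcal J_y[a,b]\le\mathcal J$. If $P$ is deterministic with full row rank, then $Pu$ is an observable. Since $P^\top(PUP^\top)^{-1}P\preceq U^{-1}$,
$$\mathcal J_{Pu}[a,b]\le\mathcal J_u[a,b].\tag{10}$$
We set $\mathcal J_u=\mathcal D_u=0$ in dimension zero.

### C.2 Shrinking Many Directions Requires Steering

Write $|v|_K^2=v^\top Kv$. For a positive log-concave density $f$ on $\mathbb R^n$ with mean $x$, and for $K\succ0$, define
$$\Phi(f,K)=\max_{\lambda}\Big\{-\log\int e^{\lambda\cdot(u-x)-|u-x|_K^2/2}f(u)\,\mathrm du\Big\}.$$
The objective is strictly concave and tends to $-\infty$ as $|\lambda|\to\infty$. Its maximizer is unique, and is smooth in $K$ by the implicit function theorem.

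**Lemma 6.** *The potential $\Phi$ has the following properties.*

*(a) $0\le\Phi(f,K)\le\frac12\operatorname{tr}(K\operatorname{Cov}f)$.*

*(b) $\Phi(f,K)\ge\frac12\log\det(K\operatorname{Cov}f)-Cn$.*

*(c) If $0\prec K'\preceq K$, then $0\le\Phi(f,K)-\Phi(f,K')\le\frac12(\log\det K-\log\det K')$.*

*(d) If $f=\mathbb Ef'$ for a random positive log-concave density $f'$ with mean $x'$, then*
$$\Phi(f,K)\le\mathbb E\Phi(f',K)+\tfrac12\mathbb E|x'-x|_K^2.$$

*Proof.* In (a), take $\lambda=0$ for the lower bound and use Jensen's inequality for the upper bound. For (b), take $\lambda=0$, bound the integral by $\|f\|_\infty(2\pi)^{n/2}(\det K)^{-1/2}$, and use (T1).

For (c), let $\nu$ be the probability density proportional to the integrand at the optimal $\lambda$. Stationarity in $\lambda$ says that $\nu$ has mean $x$. The envelope theorem then gives $\nabla_K\Phi=\frac12\operatorname{Cov}\nu$. By (T3), this lies between $0$ and $\frac12K^{-1}$. Integrate along the segment from $K'$ to $K$.

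For (d), substitute $\lambda=K(z-x)$ to obtain
$$\Phi(f,K)=\max_z\Big\{-\log\int e^{-|u-z|_K^2/2}f(u)\,\mathrm du-\tfrac12|z-x|_K^2\Big\}.$$
Use the maximizer $z$ for $f$ as a competitor for every $f'$. The claim follows from convexity of $-\log$ and the identity $\mathbb E|z-x'|_K^2=|z-x|_K^2+\mathbb E|x'-x|_K^2$. □

For $\eta\in(0,1)$, define the truncated fall
$$\Delta_u[a,b]=\mathbb E\big[\log\det U_a-\log\det(U_b+\eta U_a)\big].$$
Each direction contributes at most $\log(1/\eta)$ to it.

**Lemma 7.** *There is a universal $C_2\ge1$ such that, for every observable of dimension $n$ and every $\eta\in(0,1)$,*
$$\Delta_u[a,b]\le C_2n+\frac4\eta\,\mathcal J_u[a,b].$$

*Proof.* **Step 1 (A decreasing metric).** Set $\tau_0=a$ and $P_0=U_a^{-1/2}$. Recursively, let
$$\tau_{j+1}=b\wedge\inf\{s\ge\tau_j:\ \|P_jU_sP_j^\top\|\ge2\}.$$
If $\tau_{j+1}=b$, put $P_{j+1}=P_j$. Otherwise, measurably choose a top unit eigenvector $v$ of $P_jU_{\tau_{j+1}}P_j^\top$ and make the *update*
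$$P_{j+1}=\big(I-(1-2^{-1/2})vv^\top\big)P_j .$$
This changes one eigenvalue from $2$ to $1$ and leaves the others fixed. Several updates may occur at the same time.

Put $K_j=\eta^{-1}P_j^\top P_j$. These matrices decrease, and each update lowers $\log\det K_j$ by $\log2$. By continuity, $\|P_jU_sP_j^\top\|\le2$ on $[\tau_j,\tau_{j+1}]$. On that interval we therefore have
$$K_j\preceq\frac2\eta U_s^{-1}.\tag{11}$$

Between updates, $\operatorname{tr}(P_jU_sP_j^\top)$ is a nonnegative supermartingale. It starts at $n$ and loses $1$ at each update. By optional stopping and monotone convergence, the expected number of updates is at most $n$. In particular, almost surely $\tau_j=b$ and $K_j=K_\infty$ for all large $j$.

**Step 2 (Evolution of the potential).** Apply Lemma 6(d), conditionally on $\mathcal F_{\tau_j}$, between $\tau_j$ and $\tau_{j+1}$. By (9) and (11),
$$\mathbb E|x_{\tau_{j+1}}-x_{\tau_j}|_{K_j}^2\le\frac2\eta\,\mathbb E\int_{\tau_j}^{\tau_{j+1}}\operatorname{tr}(U_s^{-1}R_sR_s^\top)\,\mathrm ds.$$
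Apply Lemma 6(c) at each update and sum over $j$. Lemma 6(a) and (11) give $0\le\Phi(f_{\tau_j},K_j)\le n/\eta$, so bounded convergence yields
$$\mathbb E\Phi(f_a,K_0)\le\mathbb E\Phi(f_b,K_\infty)+\frac2\eta\mathcal J_u[a,b]+\frac n2\log2.\tag{12}$$

**Step 3 (Endpoints).** Since $K_0=(\eta U_a)^{-1}$, Lemma 6(b) gives
$$\Phi(f_a,K_0)\ge\frac n2\log\frac1\eta-Cn.$$
At time $b$, use $K_\infty\preceq K_0$. Then compare $K_0$ with $(\eta U_a+U_b)^{-1}$ by Lemma 6(c), and apply Lemma 6(a):
$$\Phi(f_b,K_\infty)\le\Phi(f_b,K_0)\le\frac n2+\frac12\big[\log\det(\eta U_a+U_b)-\log\det(\eta U_a)\big].$$
Substitute both bounds into (12). The terms $\frac n2\log(1/\eta)$ cancel, and the lemma follows. □

### C.3 Conditional Covariances Concentrate

For positive definite $S$ and $H$, put $\operatorname{dist}(S,H)=\sum_i|\log\lambda_i(H^{-1}S)|$, where $\lambda_i$ denotes the eigenvalues.

**Lemma 8.** *There is a universal $C_1$ with the following property. Let $(u,w)$ have a log-concave density on $\mathbb R^n\times\mathbb R^k$, with $k$ arbitrary, and let $S(w)=\operatorname{Cov}(u\mid w)$. Then some deterministic $H\succ0$ satisfies*
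$$\mathbb E\operatorname{dist}(S(w),H)\le C_1n.$$

*Proof.* Write $p=e^{-V}$ for the joint density, $f_w$ for the conditional density of $u$, and $h_0=h(u\mid w)$. Define
$$q(v)=\iint\min\{p(u,w),p(u+v,w)\}\,\mathrm du\,\mathrm dw,\qquad \mathcal Z=\int q(v)\,\mathrm dv .$$
The function $q$ is even and at most $1$, and it is log-concave by Prékopa's theorem. Thus $\psi=-\log q$ is convex and nonnegative, with $\psi(0)=0$.

**Step 1 (The normalizing constant).** We show that
$$\log\mathcal Z\le h_0+n/2.\tag{13}$$
Let $K(w,t)=\{u:V(u,w)\le t\}$ and $\phi(w,t)=\operatorname{vol}(K(w,t))^{1/n}$. By Brunn–Minkowski, $\phi$ is concave on the convex set where $K(w,t)$ is nonempty. Put
$$M(\alpha)=\iint\phi(w,t)^\alpha e^{-t}\,\mathrm dw\,\mathrm dt .$$
From $e^{-V}=\int e^{-t}\mathbf 1\{V\le t\}\,\mathrm dt$ we get $M(n)=1$ and $M(2n)=\mathcal Z$.

The function $T(\tau)=\iint\mathbf 1\{\phi\ge\tau\}e^{-t}\,\mathrm dw\,\mathrm dt$ is log-concave on $(0,\infty)$ by Prékopa's theorem. It is finite and tends to zero, since $T(\tau)\le\tau^{-n}$, so it is integrable. As $M(\alpha)=\alpha\int\tau^{\alpha-1}T(\tau)\,\mathrm d\tau$, (T5) shows that $M(\alpha)/\Gamma(\alpha+1)$ is log-concave. The tangent line to its logarithm at $\alpha=n$ gives
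$$\log\mathcal Z\le nM'(n)+\big[\log\Gamma(2n+1)-\log\Gamma(n+1)-n(\log\Gamma)'(n+1)\big].$$
The bracket is at most $n/2$, because $(\log\Gamma)''\le1/n$ on $[n+1,\infty)$.

Under the density $e^{-t}\mathbf 1\{V(u,w)\le t\}$, the pair $(u,w)$ has density $p$, and $u$ is uniform on $K(w,t)$ given $(w,t)$. Hence
$$nM'(n)=\mathbb E\log\operatorname{vol}K(w,t)=h(u\mid w,t)\le h_0.$$
This proves (13).

**Step 2 (Differences of conditional samples).** Let $u,u'$ be conditionally independent with density $f_w$, and put $r=u-u'$. Let $\mathsf P$ be the law of $(u,u',w)$. Let $\mathsf Q$ be the law with density $\min\{p(u,w),p(u',w)\}/\mathcal Z$. Then
$$\frac{\mathrm d\mathsf P}{\mathrm d\mathsf Q}=\mathcal Z\max\{f_w(u),f_w(u')\}\le\mathcal Z\|f_w\|_\infty .$$
By (T2), $D_{\rm KL}(\mathsf P\|\mathsf Q)\le\log\mathcal Z+n-h_0$. Under $\mathsf Q$, the difference $r$ has density $q/\mathcal Z$. Under $\mathsf P$, its entropy is finite, since it is at least $h_0$ and $r$ has finite covariance. Data processing therefore gives
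$$\mathbb E\psi(r)\le h(r)-h_0+n.\tag{14}$$

For any random vector $X\in\mathbb R^n$ with a density, comparison with the density $q(v/2)/(2^n\mathcal Z)$ and (13) give
$$h(X)\le\mathbb E\psi(X/2)+h_0+n\big(\tfrac12+\log2\big).\tag{15}$$
Take $X=r$ and use $\psi(r/2)\le\psi(r)/2$. Together with (14), this yields
$$\mathbb E\psi(r)\le(3+2\log2)n\le5n.$$
Now let $(\tilde r,\tilde w)$ be an independent copy of $(r,w)$. Applying (15) to $X=r+\tilde r$ and using convexity of $\psi$, we obtain
$$h(r+\tilde r)\le h_0+7n.\tag{16}$$

**Step 3 (From entropy to covariance).** Write $S=S(w)$ and $\tilde S=S(\tilde w)$. Given $(w,\tilde w)$, the vector $r+\tilde r$ is log-concave with covariance $2(S+\tilde S)$. By (T1) and (T2),
$$h(r+\tilde r)\ge h(r+\tilde r\mid w,\tilde w)\ge\tfrac12\mathbb E\log\det(S+\tilde S)-Cn.$$
Also $h_0\le\frac12\mathbb E\log\det(2\pi eS)$. Hence (16) implies
$$\mathbb E\log\det(S+\tilde S)\le\mathbb E\log\det S+Cn.$$
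The scalar inequality $|\log\lambda|\le2\log(1+\lambda)-\log\lambda$ gives
$$\operatorname{dist}(S,\tilde S)\le2\log\det(S+\tilde S)-\log\det S-\log\det\tilde S .$$
Thus $\mathbb E\operatorname{dist}(S,\tilde S)\le C_1n$. By Fubini's theorem, some realization of $\tilde S$ serves as $H$. □

We will use the following stability property. If $P$ has full row rank and $X\succeq0$, then
$$\big|\log\det(PSP^\top+X)-\log\det(PHP^\top+X)\big|\le\operatorname{dist}(S,H).\tag{17}$$
To see this, diagonalize $S$ and $H$ simultaneously by congruence and take entrywise maxima. This gives a matrix $N$ with $N\succeq S$, $N\succeq H$ and $\log\det N-\log\det H\le\operatorname{dist}(S,H)$. Along $H_t=H+t(N-H)$ we have $P^\top(PH_tP^\top+X)^{-1}P\preceq H_t^{-1}$. So $\log\det(PH_tP^\top+X)$ grows no faster than $\log\det H_t$. This proves one side of (17), and the other follows by symmetry.

### C.4 The Recursion

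From now on, fix the universal constants
$$\kappa=4C_2+12C_1+4,\qquad\eta=e^{-\kappa}.$$
Lemma 7 then gives
$$\Delta_u[a,b]\ge2C_2n\quad\Longrightarrow\quad\mathcal J_u[a,b]\ge\eta n/4.\tag{18}$$

**Lemma 9.** *Let $u$ be an observable of dimension $n$ with $\Delta_u[a,b]\le2C_2n$. Then there is a deterministic matrix $P$ of full row rank, with at most $n/2$ rows and possibly none, such that*
$$\mathcal D_u[a,b]\le\mathcal D_{Pu}[a,b]+2\kappa n.$$

*Proof.* For $s>0$ the pair $(u,Z_s)$ has a log-concave density. Lemma 8 gives deterministic matrices $H_a,H_b$ with $\mathbb E\operatorname{dist}(U_s,H_s)\le C_1n$ for $s\in\{a,b\}$. For $s=0$, take $H_0=U_0$. Choose an invertible $Q$ with
$$QH_bQ^\top=I,\qquad QH_aQ^\top=\operatorname{diag}(e^{z_1},\dots,e^{z_n}).$$
For $t>0$, three applications of (17) show that
$$\Big|\mathbb E\big[\log\det U_a-\log\det(U_b+tU_a)\big]+\sum_i\log(e^{-z_i}+t)\Big|\le3C_1n.\tag{19}$$

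First take $t=1$. Jensen's inequality and $\mathbb E[U_b\mid\mathcal F_a]\preceq U_a$ show that the expectation in (19) is at least $-n\log2$. Hence
$$\sum_i\max(-z_i,0)\le(3C_1+1)n.$$
Next take $t=\eta$. Since $-\log(e^{-z}+\eta)\ge\min(z,\kappa)-\log2$, the hypothesis gives
$$\sum_i\min(z_i,\kappa)\le(2C_2+3C_1+1)n.$$
Adding the two inequalities, we find $\kappa\,\#\{i:z_i>\kappa\}\le\kappa n/2$.

Let $P$ consist of the rows of $Q$ with $z_i>\kappa$. By (17),
$$\mathcal D_u[a,b]\le\sum_iz_i+2C_1n,\qquad\mathcal D_{Pu}[a,b]\ge\sum_{i:z_i>\kappa}z_i-2C_1n.$$
The difference is at most $\kappa n+4C_1n\le2\kappa n$. □

The next estimate lets us stop the recursion early. Put $\omega[a,b]=\int_a^b\mathbb E\|C_s\|\,\mathrm ds$.

**Lemma 10.** *There is a universal $C_3$ such that every observable of dimension $n$ satisfies $\mathcal D_u[a,b]\le v(n)\,\omega[a,b]$, where $v(n)=C_3n\log(2n)$ for $n\ge1$ and $v(0)=0$.*

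*Proof.* By (9), Itô's formula and localization,
$$\mathcal D_u[a,b]=\int_a^b\mathbb E\Big[\operatorname{tr}(U_s^{-1}R_sR_s^\top)+\frac12\sum_k\|U_s^{-1/2}T_{s,k}U_s^{-1/2}\|_F^2\Big]\mathrm ds.$$
The first term is at most $n\|C_s\|$, because $R_sR_s^\top\preceq\|C_s\|U_s$.

For the second term, condition on $\mathcal F_s$ and put $\tilde u=U_s^{-1/2}(u-x_s)$ and $\bar\theta=\theta-\hat\theta_s$. The sum over $k$ equals $\sum_i\|\mathbb E[\tilde u_i\,\tilde u\,\bar\theta^\top]\|_F^2$. It is unchanged if $\bar\theta$ is replaced by its orthogonal projection onto the span of the $n^2$ vectors $\mathbb E[\tilde u_i\tilde u_j\bar\theta]$.

After this replacement, write $\tilde u=P_1X$ and $\bar\theta=P_2X$, where $X$ is centered and log-concave, has identity covariance, and has dimension at most $n+n^2$. Here $\|P_1\|=1$ and $\|P_2\|^2\le\|C_s\|$. For any matrix $N$ with $\|N\|_F=1$, Cauchy–Schwarz and (T4) give
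$$\big(\mathbb E[\tilde u_i\,\tilde u^\top N\bar\theta]\big)^2\le\operatorname{Var}(X^\top P_1^\top NP_2X)\le C\log(2n)\,\|C_s\|.$$
Maximize over $N$ and sum over $i$. □

**Lemma 11.** *Let $C_4=16\kappa/\eta$. For every integer $j\ge0$, every observable $u$ of dimension $n$ and all $0\le a\le b<\infty$,*
$$\mathcal D_u[a,b]\le C_4\,j\,\mathcal J_u[a,b]+4\kappa n+v\big(\lfloor n/2^j\rfloor\big)\,\omega[a,b].$$

*Proof.* We use induction on $j$. The case $j=0$ is Lemma 10, and the case $n=0$ is trivial.

Let $j,n\ge1$. Partition $[a,b]$ by setting $a_0=a$ and letting $a_{i+1}$ be the first time $t\in(a_i,b]$ with $\Delta_u[a_i,t]=2C_2n$, or $b$ if there is none. The function $t\mapsto\Delta_u[a_i,t]$ is continuous and is negative at $t=a_i$. Every interval of the partition therefore satisfies the hypothesis of Lemma 9.

By (18), every interval except possibly the last has cost at least $\eta n/4$. The partition is therefore finite, and its number of intervals $k$ satisfies
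$$k\le1+\frac{4\mathcal J_u[a,b]}{\eta n}.\tag{20}$$

On each interval $E$, apply Lemma 9. Then apply the induction hypothesis to the resulting observable, whose dimension is at most $n/2$. Using (10) and monotonicity of $v$,
$$\mathcal D_u[E]\le2\kappa n+C_4(j-1)\mathcal J_u[E]+2\kappa n+v\big(\lfloor n/2^j\rfloor\big)\,\omega[E].$$
Sum over the intervals. By (20), $4\kappa nk\le4\kappa n+C_4\mathcal J_u[a,b]$, which completes the induction. □

### C.5 Proof of Theorem 2

By Proposition 1, it remains to show $G\le C\rho\mathcal J$. Rotate $y$ so that $A\Sigma A^\top=\operatorname{diag}(\beta_i)$. Rows of $A$ with $\beta_i=0$ vanish and may be discarded.

**Step 1 (The effective dimension).** We show that
$$\mathcal J\ge\frac{\eta^2}4\,d_{\rm eff}.\tag{21}$$
By the Woodbury identity, the trace in (4) equals
$$\operatorname{tr}C_s-\operatorname{tr}(C_s^{-1}+A^\top A)^{-1}.$$
Thus the steering cost of a design $A$ is $F(A^\top A)$, where $F$ is concave on positive semidefinite matrices and $F(0)=0$.

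Let $p_i=\min(1,\beta_i)$. Form a random matrix $A'$ by keeping row $i$ of $A$ with probability $p_i$ and multiplying it by $(\eta p_i)^{-1/2}$. Then $\mathbb E[A'^\top A']=A^\top A/\eta$, so concavity gives
$$\mathbb EF(A'^\top A')\le F(A^\top A/\eta)\le\mathcal J/\eta.$$

Fix a realization with $n\ge1$ rows, and consider $u=A'\theta+\zeta$ with $\zeta$ standard Gaussian. We have $U_0\succeq I/\eta$. For $b=\|A'\|^2$, (8) gives $U_b\preceq2I\preceq2\eta U_0$. Hence
$$\Delta_u[0,b]\ge n(\kappa-\log3)\ge2C_2n.$$
By (18), $F(A'^\top A')\ge\eta n/4$, and this also holds when $n=0$. The expected number of rows is $d_{\rm eff}$, so (21) follows.

**Step 2 (The strongly measured directions).** Let $u$ now consist of the coordinates of $y$ with $\beta_i\ge1$, and let $n$ be their number. Then $n\le d_{\rm eff}\le\Lambda$. The other coordinates contribute at most $d_{\rm eff}$ to $2G$. If $n=0$, (21) finishes the proof, so assume $n\ge1$.

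Take $b=\|A\|^2$. By (8), $U_b\preceq2I$, and therefore
$$2G\le\log\det U_0+d_{\rm eff}\le\mathcal D_u[0,b]+2d_{\rm eff}.\tag{22}$$
Also by (8),
$$\omega:=\omega[0,b]\le\int_0^b\min\{\operatorname{tr}\Sigma,1/s\}\,\mathrm ds=1+\log\Lambda .$$

Choose
$$j=\Big\lceil\log_2\big(1+\min\{n,\ \omega\log(2n)\}\big)\Big\rceil.$$
If the minimum equals $n$, then $\lfloor n/2^j\rfloor=0$. Otherwise $2^j\ge\omega\log(2n)$. In both cases $v(\lfloor n/2^j\rfloor)\,\omega\le C_3n$. Combining Lemma 11 with (10), (22) and (21) gives
$$2G\le C_4\,j\,\mathcal J+(4\kappa+C_3+2)\,d_{\rm eff}\le C(j+1)\mathcal J.$$
Finally, $n\le d_{\rm eff}$ and $\omega\log(2n)\le(1+\log\Lambda)^2$, so $j+1\le C\rho$. □

## D DETAILS OF THE EXAMPLES

*Proof of Proposition 4.* Here $C_s=I/(1+s)$. By (2) and (3),
$$\mathcal J[g_{\rm DPS}]=\frac12\int_0^\infty\sum_i\frac{\beta_i}{(1+s)^2}\Big(1+\frac{\beta_i}{1+s}\Big)\mathrm ds=\sum_i\Big(\frac{\beta_i}2+\frac{\beta_i^2}4\Big).$$
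The design $A=I_d$ has cost $3d/4$ and EIG $\frac d2\log2$. A single measurement with $\beta_1=2\sqrt d$ has cost $d+\sqrt d$ and EIG $\frac12\log(1+2\sqrt d)$. □

*Proof of Proposition 5.* Let $\gamma,\gamma'$ be independent standard Gaussians, and let $c$ be an independent Bernoulli variable with mean $p\le1/2$. For $\lambda>0$ and $0<a\le p^2$, set
$$\theta_1=(1-c)\lambda\gamma+c\,\gamma'/p,\qquad\theta_2=\gamma/a .$$
Then
$$\mathrm{EIG}\ge I(\theta;y\mid c)\ge\tfrac14\log(1+\lambda^2).$$
We split the integral (4) at $s=a$.

By (7) and the projection argument of Appendix B, the part with $s\ge a$ is at most
$$I(\theta;y\mid Z_a)\le H(c)+\frac p2\log(1+p^{-2})+\frac12\log(1+a\lambda^2),\tag{23}$$
where $H(c)$ is the Shannon entropy of $c$. Here we conditioned on $c$ and used $\operatorname{Var}(\gamma\mid Z_a,c)\le a$.

For the part with $s\le a$, put $p_s=\mathbb P(c=1\mid\mathcal F_s)$ and $\mathcal E=\{\inf_{s\le a}p_s\ge p/2\}$. We always have $S_s\ge1$. On $\mathcal E$ we also have
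$$S_s\ge p_s\operatorname{Var}(\theta_1\mid\mathcal F_s,c=1)=\frac{p_s}{p^2+s}\ge\frac1{4p}.$$
Let $Q_a=\int_0^aAC_s^2A^\top\mathrm ds$, the quadratic variation of $\mathbb E[\theta_1\mid\mathcal F_s]$ on $[0,a]$. This part of the cost is then at most
$$2p\,\mathbb EQ_a+\tfrac12\mathbb E[Q_a\mathbf 1_{\mathcal E^c}].\tag{24}$$
Conditioning on $c$ and using Jensen's inequality gives
$$\mathbb EQ_a=\mathbb E\big[\mathbb E[\theta_1\mid\mathcal F_a]^2\big]\le\lambda^2+a/p^3.$$
The Burkholder–Davis–Gundy inequality gives $\mathbb EQ_a^2\le C\,\mathbb E\theta_1^4$, a bound independent of $a$.

Given either value of $c$, the law of $(Z_s)_{s\le a}$ is within KL divergence $\frac a2\mathbb E[\theta_1^2\mid c]$ of one common law, obtained by replacing the first coordinate with pure noise. Pinsker's inequality gives $\mathbb E|p_a-p|\to0$ as $a\to0$, and Doob's inequality then gives $\mathbb P(\mathcal E^c)\to0$. By Cauchy–Schwarz, the second term of (24) tends to zero. Combining (23) and (24),
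$$\limsup_{a\to0}\mathcal J\le2p\lambda^2+H(c)+\frac p2\log(1+p^{-2}).$$
The right-hand side tends to zero with $p$. Choose $\lambda$ large, then $p$ small, and then $a$ small. □
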